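# On the Instance Optimality of Normalized Steepest Descent in the Mean-field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the loss curve of normalized steepest descent in Wasserstein space, up to a linear change of time, from every initialization of finite loss. Our benchmark is the smallest excess loss that can be reached by moving each particle a distance at most $R$, with full knowledge of the objective. Under the usual convexity, smoothness and log-Sobolev assumptions, and in any norm, the normalized flow comes within a factor $1+\theta$ of this benchmark in time $O(R+d)$. The same holds for its implicit discretization with any step size. For two-layer networks with weight decay, the coefficient of $R$ involves neither the log-Sobolev constant nor the temperature. Nothing is assumed along the trajectory. Matching upper and lower rates follow, such as $e^{-\Theta(t^2)}$ for compactly supported initializations.

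## 1. Introduction

Normalized optimizers keep the direction of the gradient and discard its size. Examples are sign descent [4] and the methods of [17], which are built on a linear minimization oracle (LMO). For wide two-layer networks they can be studied through the distribution $\mu$ of the neurons, with objective

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \mathscr F(\mu):=F(\mu)+\lambda\operatorname{Ent}(\mu),\qquad\lambda>0.\tag{1}$$

The unnormalized Wasserstein gradient flow of Eq. (1) converges linearly under a log-Sobolev inequality [5, 15]. Wu, Liu, Suzuki and Cevher [20] introduced its normalized counterpart, in which particles move at speed at most one. They proved convergence in finite time, provided that the $L^1$ and $L^2$ norms of the Wasserstein gradient stay comparable along the trajectory [20, Asm 4].

That condition concerns the unknown solution, and it must fail for common initializations. At bounded speed a compactly supported measure stays compactly supported, whereas the minimizer has full support. Since this obstruction affects every method with bounded updates, we ask:

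*Is normalized steepest descent as fast as any method that obeys the same speed limit?*

**Definition 1 (LMO and benchmark)** *Fix a norm $\|\cdot\|$ and let $\operatorname{lmo}(g):=\arg\min_{\|y\|\le1}g\cdot y$. With $\mathcal E:=\mathscr F-\min\mathscr F$, the benchmark for an initialization $\mu_0$ is*

$$\mathrm{OPT}(R):=\min\{\mathcal E(\nu):\ W_\infty(\nu,\mu_0)\le R\}.$$

A method whose $k$-th update moves each particle by at most $\eta_k$ has excess loss at least $\mathrm{OPT}(\sum_k\eta_k)$. This is true even if it uses momentum or knows the minimizer. We prove that the greedy LMO rule keeps pace with all such methods on every instance, up to a constant factor in time and a delay that do not depend on $\mu_0$.

## 2. Notation

The dual norm is $\|\cdot\|_*$. Open balls $B_r(x)$ and Wasserstein distances $W_p$ refer to $\|\cdot\|$. Thus $W_\infty(\mu,\nu)\le R$ means that some coupling has $\|X-Y\|\le R$ almost surely. We write $|S|$ for Lebesgue measure, $\operatorname{Ent}(\mu)=\int\rho\log\rho$ for $\mu=\rho\,dx$, and $H(\mu|\nu)$ for relative entropy. The first variation of $F$ is assumed to exist and to be $C^1$ in $x$. We set $V_\mu:=\frac1\lambda\frac{\delta F}{\delta\mu}(\mu)$ and $\hat\mu\propto e^{-V_\mu}$. With $\Phi$ the standard normal distribution function, let

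$$\mathsf T_r(m):=\Phi(\Phi^{-1}(m)+r),\qquad I(m):=\Phi'(\Phi^{-1}(m)).$$

## 3. LMO gradient flow

We use three assumptions, all on the objective.

**Assumption 1** *$F$ is convex along mixtures, and the minimum in Eq. (1) is attained at some $\mu^\star$.*

**Assumption 2 (Smoothness)** *For all $\mu,\nu,x,y$,*
$$\Big\|\nabla\tfrac{\delta F}{\delta\mu}(\mu)(x)-\nabla\tfrac{\delta F}{\delta\mu}(\nu)(y)\Big\|_*\le L\big(W_2(\mu,\nu)+\|x-y\|\big).$$

**Assumption 3 (Log-Sobolev inequality)** *For some $\zeta>0$, every $\hat\mu$ is well defined and satisfies $H(\nu|\hat\mu)\le\frac1{2\zeta}\int\|\nabla\log\frac{d\nu}{d\hat\mu}\|_*^2\,d\nu$ for all $\nu$.*

**Remark 2** *These are Asm. 1 to 3 of [20], with $L$ in place of $L/2$. They hold for two-layer networks with bounded smooth neurons, a convex smooth loss and weight decay [5, 15].*

By a theorem of Bakry and Ledoux [3], there is $h\in(0,1]$ with $h^2\le\zeta\lambda/L$ such that

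$$\hat\mu(S+B_s)\ge\mathsf T_{hs\sqrt{L/\lambda}}\big(\hat\mu(S)\big)\quad\text{for all }\mu,\text{ Borel sets }S\text{ and }s>0.\tag{2}$$

For the Euclidean norm, $h$ depends only on $\zeta\lambda/L$. For other norms it may also depend on $d$; see Sec. B.

The flow of [20] is $\partial_t\mu_t=\nabla\cdot(\mu_tz_t)$ with $-z_t\in\operatorname{lmo}(g_{\mu_t})$, where $g_\mu=\lambda\nabla(V_\mu+\log\mu)$. Its solutions can have jumps, so we use the energy formulation [1, 19]. Let

$$\mathcal D(\mu):=\lambda\sup\Big\{\int(\xi\cdot\nabla V_\mu-\nabla\cdot\xi)\,d\mu:\ \xi\in C_c^1,\ \|\xi\|\le1\Big\}.$$

For smooth positive densities, $\mathcal D(\mu)=\int\|g_\mu\|_*\,d\mu$.

**Definition 3 (LMO flow)** *An LMO flow is a weakly continuous distributional solution of $\partial_t\mu_t=\nabla\cdot(\mu_tz_t)$ with $\|z_t\|\le1$ and $\mathscr F(\mu_t)+\int_0^t\mathcal D(\mu_s)\,ds\le\mathscr F(\mu_0)$ for all $t$.*

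For smooth solutions, the chain rule shows that this is exactly the condition $-z_t\in\operatorname{lmo}(g_{\mu_t})$. Throughout, $\mu_0\in\mathcal P_2$ is any measure with $\mathscr F(\mu_0)<\infty$. Our main theorem is proved in Sec. F.2.

**Theorem 4 (Instance optimality)** *Under Asm. 1 to 3, an LMO flow from $\mu_0$ exists. For each $\theta\in(0,1]$ there is $C_\theta$, depending only on $\theta$, such that every LMO flow satisfies, for all $R\ge0$,*

$$\mathrm{OPT}(t)\le\mathcal E(\mu_t)\le(1+\theta)\,\mathrm{OPT}(R)\qquad\text{whenever}\quad t\ge C_\theta h^{-4}\big(R+d\sqrt{\lambda/L}\big).$$

The known bounds on $\zeta$ for networks are exponentially small in $1/\lambda$. With weight decay, this affects only the delay.

**Theorem 5 (Networks with weight decay)** *Suppose also that $\|\cdot\|\le\|\cdot\|_2$ and that $\|\nabla\frac{\delta F}{\delta\mu}(\mu)(x)-\beta x\|_*\le G$ for some $\beta,G>0$ and all $\mu,x$. Then the inequalities of Thm. 4 hold whenever*
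$$t\ge C_\theta\,(L/\beta)\,R+T_0,$$
*where $T_0$ depends on neither $\mu_0$ nor $R$.*

Estimating the benchmark gives explicit rates. Let $\mathcal T(s):=\int_{\|x\|>s}\|x\|^2d\mu_0$.

**Corollary 6 (Rates)** *Under Asm. 1 to 3, there are $c,C>0$, independent of $\mu_0$, such that*
$$c\,\mathcal T(2t)-e^{-ct^2}\le\mathcal E(\mu_t)\le C\,\mathcal T(ct)+e^{-ct^2}\qquad(t\ge C).$$
*In particular, every LMO flow converges to $\mu^\star$. As $t\to\infty$:*

1. *If $\mu_0(\|x\|>s)=\Theta(s^{-p})$ with $p>2$, then $\mathcal E(\mu_t)=\Theta(t^{2-p})$.*
2. *If $\mu_0$ has compact support, then $\mathcal E(\mu_t)=e^{-\Theta(t^2)}$.*
3. *In the setting of Thm. 5, if $\mu_0=\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\ne\lambda/\beta$, then $\mathcal E(\mu_t)=e^{-\Theta(t^2)}$.*

The proof of Thm. 4 tracks the largest mass that $\mu_t$ puts on a set of given $\mu^\star$-measure. A Harnack inequality shows that after time $O(R+d)$ this function lies below a profile built from the best competitor, shifted by some $r$ in Gaussian coordinates. A maximum principle shows that $r$ decreases at a constant rate while it dominates $\sqrt{\mathcal E}$. In turn, a shift of size $r$ forces $\mathcal E$ to decay at rate of order $1/r$ until it reaches the competitor's level. Hence $r$ and $\sqrt{\mathcal E}$ both halve in time $O(r)$, and these times are summable.

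## 4. Discrete time analysis

An LMO step minimizes the linearized objective over displacements of size at most $\eta$. Its implicit version minimizes the objective itself:

$$\mu_{(k+1)\eta}:=\arg\min\{\mathscr F(\nu):\ W_\infty(\nu,\mu_{k\eta})\le\eta\}.\tag{3}$$

**Theorem 7** *Under Asm. 1 to 3, for all $\eta>0$, $R\geq0$ and $\theta\in(0,1]$,*

$$\mathrm{OPT}(k\eta)\le\mathcal E(\mu_{k\eta})\le(1+\theta)\,\mathrm{OPT}(R)\qquad\text{whenever}\quad k\eta\ge C_\theta h^{-4}\Big(R+d\eta+\frac{d\lambda}{L\eta}\Big).$$

*Thm. 5 and Cor. 6 also hold for Eq. (3), with $T_0,c,C$ allowed to depend on $\eta$.*

A fixed step size thus leaves no error floor, and the coefficient of $R$ does not depend on it.

## 5. Conclusion

In the mean-field regime, no method with the same speed limit outruns normalized steepest descent by more than a constant factor and a fixed delay. Our results concern infinitely many particles, and Eq. (3) is implicit. Explicit finite-particle schemes, uniqueness of the flow, and the optimal dependence on $h$ and $d$ are not addressed here.

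## Contents of the Appendix

- Sec. A discusses earlier work, and Sec. B collects standard facts.
- Sec. C constructs the trajectories.
- Sec. D proves a Harnack inequality.
- Sec. E develops the comparison with shifted profiles.
- Sec. F proves the main results.

## Appendix A. Further detail on related work

**Normalized descent.** Finite-time convergence in Euclidean space goes back to [7], and [13] studies the Euclidean analogue of Eq. (3). Weigand et al. [19] develop unit-speed curves of maximal slope, including potential energies on $W_\infty$. Our existence proof follows this approach, with De Giorgi's interpolation [1]. Peyré [18] treats a spectral normalization that couples the particles, which gives a different flow. Our proof of convergence, like that of [20], uses the entropy sandwich of [5, 15].

**Diffusion and mixing.** For $F=0$ and the Euclidean norm, the flow is the diffusion equation in transparent media [2, 11]. Our upper density bound uses De Giorgi's iteration [8]. Tracking the mass of sets of given stationary measure is the method of Lovász and Simonovits [14] for Markov chains. The maps $\mathsf T_r$ are, up to reflection, the Gaussian trade-off functions of [9]. Local load balancing on expanders [10] is a discrete relative of the flow with a fixed target.

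## Appendix B. Preliminaries

Divide $\mathscr F$ by $\lambda$ and measure space and time in units of $\sqrt{\lambda/L}$. **From now on $\lambda=L=1$.** Write $\pi=\mu^\star$ and $V_t=V_{\mu_t}$. Until Sec. F.4, $C$ denotes constants that depend at most on $\theta$.

**Isoperimetry.** By [3, Sec. 4], if $e^{-W}$ satisfies a Euclidean log-Sobolev inequality and $W$ is smooth with $\nabla^2W\succeq-\Lambda$, then $e^{-W}$ satisfies the Euclidean form of Eq. (2). The constant depends only on $\Lambda$ and the log-Sobolev constant. Symmetric mollification approximates $V_\mu$ uniformly, so the result applies to $\hat\mu$. John's theorem transfers it to any norm. By the coarea formula, any measure $\varpi$ satisfying Eq. (2) also satisfies

$$\int\|Dg\|_*\,d\varpi\ge h\int_{\mathbb R}I(\varpi(g>c))\,dc\qquad(g\in BV_{\rm loc}).\tag{4}$$

**The objective.** Integrating the first variation along mixtures gives

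$$\Big|F(\nu)-F(\mu)-\int V_\mu\,d(\nu-\mu)\Big|\le W_2(\mu,\nu)^2.\tag{5}$$

Hence, for $\xi\in C_c^1$,

$$\mathscr F((\mathrm{id}-s\xi)_\#\mu)=\mathscr F(\mu)-s\int(\xi\cdot\nabla V_\mu-\nabla\cdot\xi)\,d\mu+o(s).\tag{6}$$

So $\mathcal D(\pi)=0$, which means $\pi=\hat\pi$. Write $\pi=e^{-V}$. Then $\mathcal E=H(\cdot|\pi)+\mathcal B$, where $\mathcal B(\mu):=F(\mu)-F(\pi)-\int V\,d(\mu-\pi)\ge0$. We have

$$\tfrac{h^2}2W_2(\mu,\pi)^2\le H(\mu|\pi)\le\mathcal E(\mu)\le H(\mu|\hat\mu).\tag{7}$$

The first inequality is Talagrand's, which follows from Asm 3 [12, 16]. The other two follow from convexity.

Integration by parts gives $\int(e\cdot\nabla V)^2d\pi\le1$ when $\|e\|=1$. Summing over an Auerbach basis gives $\int\|\nabla V\|_*d\pi\le d$. Since $\|\nabla V\|_*$ is 1-Lipschitz, Herbst's inequality yields

$$\int e^{s\|\nabla V\|_*}d\pi\le e^{sd+s^2/(2h^2)}\qquad(s\ge0).\tag{8}$$

## Appendix C. Construction of the trajectories

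Closed $W_\infty$-balls are convex and $W_2$-compact, and $\mathscr F$ is strictly convex and $W_2$-lower semicontinuous. So $\mathrm{OPT}$ is attained and Eq. (3) is well defined. For $0<s\le\eta$, define $\mu_{k\eta+s}$ by Eq. (3) with radius $s$. We call this curve the *trajectory of step $\eta$*, and the times $k\eta$ *grid times*. A trajectory of step $\eta=0$ is an LMO flow, and then every time is a grid time. We write $\mu_t=\rho_t\,dx$.

**Lemma 1** Trajectories exist for all $\eta\ge0$. Along each of them, $W_\infty(\mu_t,\mu_0)\le t$, the loss is nonincreasing, and $\frac d{dt}\mathcal E(\mu_t)\le-\mathcal D(\mu_t)$ a.e.

For $\eta=0$, let $k_\delta$ be the Gaussian kernel of variance $\delta^2$, and set
$$\rho^\delta=\rho*k_\delta,\qquad z^\delta=\frac{(\rho z)*k_\delta}{\rho^\delta},\qquad g^\delta=\nabla\rho^\delta+\rho^\delta\nabla V_t.$$
Then $e^\delta:=\|g^\delta\|_*-z^\delta\cdot g^\delta\ge0$ tends to $0$ in $L^1([0,T]\times\mathbb R^d)$ for every $T$.

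**Proof** For $\eta>0$, enlarging the radius by $s$ admits the competitors in Eq. (6) with $\|\xi\|\le1$. This gives the derivative bound, and the other claims are immediate.

Glue the couplings between consecutive iterates and interpolate linearly. The resulting random 1-Lipschitz paths have initial law $\mu_0$, so along a sequence $\eta\to0$ they converge in law to some $X$. The trajectories then converge in $W_2$ to $\mu_t=\operatorname{Law}(X_t)$. Put $z_t(x)=-\mathbb E[\dot X_t|X_t=x]$. Lower semicontinuity of $\mathscr F$ and $\mathcal D$ and Fatou's lemma show that this is an LMO flow.

Now take any LMO flow. The superposition principle [1, Thm. 8.2.1] gives $W_\infty(\mu_s,\mu_t)\le|t-s|$. The measure $D\rho_t+\rho_t\nabla V_t$ has total variation $\mathcal D(\mu_t)$, and its mollification differs from $g^\delta$ by $O(\delta)$ in $L^1$. Thus $\int\|g^\delta\|_*\le\mathcal D(\mu_t)+O(\delta)$.

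We have $\partial_t\rho^\delta=\nabla\cdot(\rho^\delta z^\delta)$ and $\|z^\delta\|\le1$. As $\log\rho^\delta$ grows at most quadratically, the chain rule and Eq. (5) give
$$\mathscr F(\rho_0^\delta)-\mathscr F(\rho_t^\delta)=\int_0^t\!\!\int z^\delta\cdot g^\delta+O(\delta)\le\int_0^t\mathcal D(\mu_s)\,ds-\int_0^t\!\!\int e^\delta+O(\delta).$$
By Jensen's inequality and lower semicontinuity, the left side tends to $\mathscr F(\mu_0)-\mathscr F(\mu_t)\ge\int_0^t\mathcal D$. Hence $e^\delta\to0$, and equality holds in Def. 3 for every $t$. ∎

**Lemma 2** Let $\mu'=\rho'dx$ minimize $\mathscr F$ subject to $W_\infty(\mu',\mu)\le s$, where $s>0$. Let $(X,Y)$ couple $\mu,\mu'$ with $\|X-Y\|\le s$. Then $q=\rho'e^{V_{\mu'}}$ satisfies $q(Y)\le\operatorname{ess\,inf}_{B_s(X)}q$ almost surely.

**Proof** Otherwise, by countability, there are $0<c<c'$ and a ball $B$ with $|B\cap\{q<c\}|>0$ such that the event $\{B\subset B_s(X),\ q(Y)>c'\}$ has positive probability. Let $\sigma$ be the law of $Y$ given this event, and let $\sigma'$ be uniform on $B\cap\{q<c\}$. For small $\varepsilon$, the measure $\mu'+\varepsilon(\sigma'-\sigma)$ is admissible. The right derivative of $\mathscr F$ at $\varepsilon=0$ is $\int\log q\,d(\sigma'-\sigma)<0$, a contradiction. ∎

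## Appendix D. A Harnack inequality

**Lemma 3** Let $\ell\ge d$. If $\eta>0$, assume also $\ell\in\eta\mathbb N$ and $\ell\ge d/\eta$. For a.e. $x$ and all $K\ge\max\{\ell,\|\nabla V_0(x)\|_*\}$, the numbers $n_j=\mu_0(B_{j\ell}(x))/|B_\ell|$ satisfy

$$e^{-CK\ell}\,n_2\,(n_2/n_6)^{16}\le\rho_{13\ell}(x)\le e^{CK\ell}\,n_{15}.$$

The left side is read as $0$ if $n_2=0$.

**Proof** Take $x=0$ to be a Lebesgue point of $\rho_{13\ell}$. On $[0,13\ell]\times B_{6\ell}$ we have $\|\nabla V_t\|_*\le CK$. Factors $e^{Cd^2}$ are harmless, because $d^2\le K\ell$.

**Step 1: the case $\eta>0$.** At a grid time $t>0$, Lemma 2 gives, for a.e. $y\in B_{4\ell}$,
$$e^{-CK\eta}\frac{\mu_{t-\eta}(B_\eta(y))}{|B_{2\eta}|}\le\rho_t(y)\le e^{CK\eta}\frac{\mu_t(B_{2\eta}(y))}{|B_\eta|}.$$
For the right inequality, bound the essential infimum by an average. For the left one, note that $X\in B_\eta(y)$ forces $Y\in B_{2\eta}(y)$ and $q(Y)\le q(y)$.

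The upper bound follows since $(\ell/\eta)^d\le e^{\ell^2}$. For the lower bound, averaging gives $y\in B_{3\ell+\eta/3}$ with $\mu_\ell(B_{\eta/3}(y))\ge(\eta/(10\ell))^dn_2|B_\ell|$. By the left inequality, each step can move the center of this ball by up to $\eta/3$ while retaining a fraction $6^{-d}e^{-CK\eta}$ of its mass. Move it to $0$ in $12\ell/\eta-1$ steps, and apply the left inequality once more. Since $d\ell/\eta\le\ell^2$, this gives $\rho_{13\ell}(0)\ge e^{-CK\ell}n_2$.

**Step 2: a local identity for $\eta=0$.** The function $\chi_t=V_t-V_t(0)$ satisfies $|\partial_t\chi|+\|\nabla\chi\|_*\le K_0:=CK$ on the same region. For a function $a(t)$ to be chosen, put $u=\rho^\delta e^{\chi+a}$. Then $\nabla u=e^{\chi+a}g^\delta$. For convex $f\in C^{1,1}$ with $uf''(u)$ bounded, Lemma 1 gives

$$\partial_tf(u)=\nabla\cdot(uf'(u)z^\delta)-uf''(u)\|\nabla u\|_*+b\,uf'(u)+o(1),\qquad|b-a'|\le K_0.\tag{9}$$

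The error tends to $0$ in $L^1$ as $\delta\to0$. We also write $u$ for the limit $\rho e^{\chi+a}$.

**Step 3: upper bound.** We claim that, for $y\in B_{3\ell}$ and $t\in[\ell,13\ell]$,

$$\rho_t\le e^{CK\ell}\mu_0(B_{t+2\ell}(y))/|B_\ell|\quad\text{a.e. on }B_\ell(y).\tag{10}$$

Take $a'=-K_0$, so that $b\le0$. Rescale $[t-\ell,t]\times B_{2\ell}(y)$ to $[0,1]\times B_2$, and normalize volume so that $|B_1|=1$. The anisotropic Sobolev inequality then reads $d\|g\|_{L^{d/(d-1)}}\le\int\|\nabla g\|_*$. By the speed limit and the free additive constant in $a$, it suffices to find $\varepsilon_d\in[e^{-Cd^2},\frac12]$ such that $\sup_s\int_{B_2}u_s\le\varepsilon_d$ implies $u_1\le2$ on $B_1$.

Let $c_k=2-2^{-k}$ and $\mathcal Q_k=(\frac12-2^{-k-1},1]\times B_{1+2^{-k-1}}$. Let $\xi$ be a cutoff equal to $1$ on $\mathcal Q_{k+1}$ and $0$ off $\mathcal Q_k$, with $|\partial_t\xi|,\|\nabla\xi\|_*\le\Lambda:=2^{k+2}$. Put
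$$P=(u-c_k)_+,\qquad f=\int_0^P\log(1+s/c_k)\,ds,\qquad Y_k=\iint_{\mathcal Q_k}P.$$
Then $uf'=f+P$, $uf''=1_{u>c_k}$ and $f\le2dP^{1+1/(2d)}$. Testing Eq. (9) with $\xi^2$ up to any time gives
$$\int\xi^2f+\iint\|\nabla(\xi^2P)\|_*\le4\Lambda\iint\xi(f+P)+o(1)\le\frac d2\iint\xi^2P^{1+1/d}+E_k+o(1),$$
where $E_k=36d\Lambda^2Y_k$. For small $\delta$ we have $\int_{B_{3/2}}P\le1$ at all times. Hölder's and Sobolev's inequalities then give $d\int\xi^2P^{1+1/d}\le\int\|\nabla(\xi^2P)\|_*$. Absorbing this term and letting $\delta\to0$, we obtain
$$\sup_s\int\xi^2f\le E_k,\qquad\frac d2\int_0^1\|\xi^2P\|_{L^{d/(d-1)}}\,ds\le E_k.$$
Since $f\ge4^{-k-2}$ where $u>c_{k+1}$,
$$Y_{k+1}\le4^{k+2}\iint\xi^2P\,(\xi^2f)^{1/d}\le C\,64^kY_k^{1+1/d}.$$
With $\varepsilon_d=C^{-d}64^{-d^2}$, induction gives $Y_k\le64^{-dk}\varepsilon_d$. So $E_k\to0$, and $u_1\le2$ on $B_1$. This proves Eq. (10) and the upper bound.

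**Step 4: averages over a shrinking ball.** Assume $n_2>0$. For $t\in[\ell,13\ell]$ let $r(t)=3\ell+r_1-(t-\ell)/4$, where $r_1\in(0,3\ell]$ is fixed below. Let $\langle\cdot\rangle$ denote the average over $B_{r(t)}$. Take $a'=K_0+2d/r$, so that $b\ge2d/r$. We show that $q=\min(u,1)^{1/4}$ and $Z=\langle q\rangle$ satisfy, in integrated form,

$$\frac{dZ}{dt}\ge\frac14\langle\|Dq\|_*\rangle+\frac d{4r}\langle q1_{q<1}\rangle.\tag{11}$$

Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,1-\varepsilon]$ and $0$ on $[1,\infty)$. With $\tilde u=\max(u,\varepsilon)$, define
$$f'(u)=-\tfrac14\tilde u^{-3/4}\vartheta(u),\quad f(1)=0,\qquad Q(u)=\tfrac14\tilde u^{1/4}\vartheta(u).$$
Both $Q-u|f'|$ and $f(u)-f(\tilde u)$ lie in $[0,\varepsilon^{1/4}]$. For $u>\varepsilon$ we have $|Q'|\le uf''-\frac12|f'|$.

The outer normal $n$ of $B_r$ satisfies $|z^\delta\cdot n|\le x\cdot n/r$. By the divergence theorem,
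$$\langle\nabla\cdot(uf'z^\delta)\rangle\le\langle\nabla\cdot(Qx/r)\rangle\le\tfrac dr\langle Q\rangle+\langle\|\nabla Q\|_*\rangle.$$
The motion of the ball adds at most $\frac14\langle\|\nabla f(\tilde u)\|_*\rangle+O(\varepsilon^{1/4})$ to $\frac d{dt}\langle f(u)\rangle$. So Eq. (9) gives
$$\tfrac d{dt}\langle f(u)\rangle\le-\tfrac14\langle\|\nabla f(\tilde u)\|_*\rangle-\tfrac dr\langle Q\rangle+O(\varepsilon^{1/4})+o(1).$$
Let $\delta\to0$ and then $\varepsilon\to0$. Lower semicontinuity of total variation proves Eq. (11).

**Step 5: lower bound.** Suppose $S$ fills a fraction $m\in(0,\frac12]$ of $B_r$. By Sobolev's inequality, its perimeter in $\mathbb R^d$ is at least $\frac dr|B_r|m^{1-1/d}$. By the divergence theorem, the part on $\partial B_r$ is at most $\frac dr|S|$ plus the interior part. Hence
$$\langle\|D1_S\|_*\rangle\ge\tfrac d{2r}(m^{1-1/d}-m)\ge\tfrac1{4r}m^{1-1/d}.$$
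Let $m(s)$ be the fraction of the ball where $1-q>s$, and let $Y=1-Z=\int_0^1m$. In the time variable $d\sigma=dt/r$, Eq. (11) and the coarea formula give (with $0^0=0$)
$$\frac{dZ}{d\sigma}\ge\frac1{16}\int_0^1\min(m,1-m)^{1-1/d}ds+\frac d4\big(m(0)-Y\big).$$

- *Suppose $0<Z\le\frac12$.* If $1-m(0)\le Z/2$, the last term is at least $dZ/8$. Otherwise $\min(m,1-m)\ge Z/2$ on $[0,\frac14]$, since $m(s)\ge Y-s$. Thus $dZ/d\sigma\ge\min\{dZ/8,\ Z^{1-1/d}/128\}$.
- *Suppose $0<Y\le\frac12$, and put $y=Y^{d/(d+1)}$.* If $m(0)-Y\ge y/4$, the last term is at least $y/16$. Otherwise $m\le\min(\frac34,\frac54y)$, and the integral is at least $Yy^{-1/d}/3=y/3$. Thus $dZ/d\sigma\ge y/48$.

Consequently, if $Z(\ell)\ge Z_0$, then $Z=1$ once $\sigma\ge\sigma_*:=224d+\frac8d\log(1/Z_0)$.

We have $\mu_\ell(B_{3\ell})\ge n_2|B_\ell|$, and Eq. (10) gives $\rho_\ell\le e^{CK\ell}n_6$ on $B_{3\ell}$. So $\rho_\ell\ge n_2/(2\cdot3^d)$ on at least a fraction $Z_0=e^{-CK\ell}n_2/n_6$ of $B_{r(\ell)}$, whatever $r_1$ is. Choose $e^{-a(\ell)}=e^{-CK\ell}n_2$ so that $u_\ell\ge1$ there. Choose $r_1$ with $4\log(1+3\ell/r_1)=\sigma_*$. Then $u_{13\ell}\ge1$ a.e. on $B_{r_1}$, and
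$$\rho_{13\ell}(0)\ge e^{-a(13\ell)}\ge e^{-CK\ell}n_2\,e^{-2d\sigma_*}=e^{-CK\ell-448d^2}n_2Z_0^{16}.\qquad∎$$

## Appendix E. Comparison with shifted profiles

A *profile* is a continuous, concave, nondecreasing function $U$ on $[0,\infty)$ with $U(0)=0$ and $U=1$ on $[1,\infty)$. Set $\mathcal H(U)=\int_0^1U'\log U'$. For $r\ge0$, $U_r=U\circ\mathsf T_r$ defines another profile. For a probability measure $\varpi$ with positive density, write
$$\mu\preceq_\varpi U\quad\text{if}\quad\mu(S)\le U(\varpi(S))\text{ for all Borel }S.$$
With $u=d\mu/d\varpi$, this is equivalent to

$$J(c):=\int(u-c)_+\,d\varpi\le\max_m\,(U(m)-cm)\qquad\text{for all }c>0.\tag{12}$$

Integrating the difference of the two sides against $dc/c$ gives $H(\mu|\varpi)\le\mathcal H(U)$. For the same reason, $\mathcal H$ is monotone in $U$.

### E.1. Auxiliary lemmas

**Lemma 4** Let $A\ge0$ and $a\ge1$ satisfy $\int e^{sA}d\varpi\le e^{a^2s^2}$ for all $s\ge1$. Let $U(m)\ge\min(1,m+\kappa)$ for $m\ge\frac12$. If
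$$\int_Se^{-A}d\varpi-\kappa\le\mu(S)\le U\Big(\int_Se^Ad\varpi\Big)\quad\text{for all }S,$$
then $\mu\preceq_\varpi U_{16a}$.

**Proof** Let $\varpi(S)=\Phi(-y)$ with $y\ge0$. Recall that $y\le\Phi'(y)/\Phi(-y)\le y+1$, so $\Phi(-y)\ge e^{-(y+1)^2}$. Hölder's inequality with $s=1+(y+1)/a$ bounds the mean of $e^A$ on $S$ by $e^{2ay+3a^2}$. By Jensen's inequality, the mean of $e^{-A}$ is at least the reciprocal. Therefore
$$\int_Se^{-A}d\varpi\ge\Phi(-y-8a),\qquad\text{and}\qquad\int_Se^Ad\varpi\le\Phi(-y+8a)\ \text{ if }y\ge8a.$$
Now let $\varpi(S)=\Phi(x)$. If $x\le-8a$, use the second bound. Otherwise apply the first bound to a subset of $S^c$ of measure $\Phi(-x-8a)$. This gives $\mu(S)\le\min(1,\Phi(x+16a)+\kappa)\le U(\Phi(x+16a))$. ∎

**Lemma 5**

(a) If $\mu\preceq_\varpi U_r$, then $H(\mu|\varpi)\le(\sqrt{\mathcal H(U)}+r)^2$.

(b) For all $\nu$ and $S$, $\pi(S)\le\mathsf T_{W_2(\nu,\pi)/h}(\hat\nu(S))$.

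(c) If $\mu\preceq_{\hat\mu}U_r$ with $r>0$, then $\mathcal E(\mu)\le\mathcal H(U)+r\mathcal D(\mu)/h$.

**Proof** Let $\gamma_1=\mathcal N(0,1)$. Let $P_U$ be the law with distribution function $U\circ\Phi$, so that $H(P_U|\gamma_1)=\mathcal H(U)$.

(a) $P_{U_r}$ is a translate of $P_U$ by $-r$, and the mean of $P_U$ has size at most $\sqrt{2\mathcal H(U)}$. So $\mathcal H(U_r)\le\mathcal H(U)+r\sqrt{2\mathcal H(U)}+r^2/2$.

(b) Under a measure $\varpi$ satisfying Eq. (2), a 1-Lipschitz function $\psi$ has the law of a nondecreasing $1/h$-Lipschitz function of a standard Gaussian. By rearrangement, $|\operatorname{Cov}_\varpi(\psi,1_S)|\le I(\varpi(S))/h$. Along a $W_2$-geodesic $(\nu_s)_{s\in[0,1]}$ from $\nu$ to $\pi$, the function $\partial_s(V_{\nu_s}-V_{\nu_s}(0))$ is $W_2(\nu,\pi)$-Lipschitz for a.e. $s$. Hence $|\frac d{ds}\Phi^{-1}(\hat\nu_s(S))|\le W_2(\nu,\pi)/h$.

(c) Let $U^\mu(m)=\sup\{\mu(S):\hat\mu(S)\le m\}$ and $U^-=\min(U^\mu,U)$. Then $U^-\le U^\mu\le U^-\circ\mathsf T_r$, so $W_\infty(P_{U^\mu},P_{U^-})\le r$. The density $u^*=dP_{U^\mu}/d\gamma_1$ is the decreasing rearrangement of $d\mu/d\hat\mu$. By Eq. (4), $\int|Du^*|\,d\gamma_1\le\mathcal D(\mu)/h$.

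For smooth densities and monotone $T$, displacement convexity [6, 16] states that
$$H(T_\#(u^*\gamma_1)|\gamma_1)\ge H(u^*\gamma_1|\gamma_1)+\int(T(x)-x)\,(u^*)'\,d\gamma_1.$$
Apply this after Ornstein–Uhlenbeck smoothing of both laws, which increases neither their $W_\infty$ distance nor $\int|Du^*|\,d\gamma_1$. In the limit, $H(\mu|\hat\mu)\le\mathcal H(U^-)+r\mathcal D(\mu)/h$. Conclude with $\mathcal H(U^-)\le\mathcal H(U)$ and Eq. (7). ∎

### E.2. The shift decreases at a constant rate

**Lemma 6** Let $\varpi=e^{-W}$, with $W\in C^1$, satisfy Eq. (2) with constant $h$. Let $t_0$ be a grid time, and let $r>0$ with $r\ge h\eta/2$. Suppose that $\mu_{t_0}\preceq_\varpi U_r$ and that $\|\nabla V_t-\nabla W\|_*\le\epsilon:=hr/512$ for $t\ge t_0$. Then
$$\mu_t\preceq_\varpi U_{r(t)}\quad\text{for }t\ge t_0,\qquad r(t):=\max\{r/2,\ r-h(t-t_0)/16\}.$$

**Proof** For $\varrho>0$, the right side of Eq. (12) for $U_\varrho$ is
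$$\bar J_\varrho(c)=\max_y\,[U(\Phi(y))-c\,\Phi(y-\varrho)].$$
Its unique maximizer $y_\varrho(c)$ is determined by $\log c\in\log\partial U(\Phi(y))-\varrho y+\varrho^2/2$, where $\partial U$ is the superdifferential. So $y_\varrho$ is nonincreasing and $1/\varrho$-Lipschitz in $\log c$, and its range does not depend on $\varrho$. It follows that

$$-\bar J_\varrho'=\Phi(y_\varrho-\varrho),\qquad\partial_\varrho\bar J_\varrho=cI(-\bar J_\varrho'),\qquad c^2\bar J_\varrho''\le\varrho^{-1}\partial_\varrho\bar J_\varrho.\tag{13}$$

**Case $\eta=0$.** For $u=\rho^\delta e^W$, Lemma 1 gives $z^\delta\cdot\nabla u\ge\|\nabla u\|_*-2\epsilon u-e^We^\delta$. Let $f$ be convex and zero near $0$, with $f''\in C_c^\infty(0,\infty)$. Then
$$\frac d{dt}\int f(u)\,d\varpi\le-\int uf''(u)\|\nabla u\|_*\,d\varpi+2\epsilon\int u^2f''(u)\,d\varpi+o(1).$$
Apply Eq. (4) and let $\delta\to0$. The function $J_t$ associated with $\mu_t$ in Eq. (12) satisfies
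$$\partial_tJ\le-hcI(-J')+2\epsilon c^2J'',$$
weakly in $c$ and integrated between any two times. Since $\dot r(t)\ge-h+2\epsilon/r(t)$, Eq. (13) shows that $\bar J_{r(t)}$ satisfies the reverse inequality.

Let $\Delta=J_t-\bar J_{r(t)}$, and fix $\varsigma>0$ and a bounded time interval. We have $\Delta\le c$. Also $J_t(c)\to0$ uniformly as $c\to\infty$, because $H(\mu_t|\varpi)$ is bounded. So $w=(\Delta-\varsigma)_+$ is supported in a fixed compact subset of $(0,\infty)$.

Near that set, $-\bar J'$ stays away from $0$ and $1$. Hence $\partial_t\Delta\le2\epsilon c^2\Delta''+\Lambda|\Delta'|$ for some finite $\Lambda$. The function $\Delta$ is Lipschitz in $c$. Testing with $w$, after mollifying in $c$, gives
$$\tfrac12\tfrac d{dt}\int w^2\le-2\epsilon\int c^2|w'|^2+\Lambda'\int w|w'|\le\Lambda''\int w^2.$$
Grönwall's lemma gives $w=0$. Now let $\varsigma\to0$.

**Case $\eta>0$.** Suppose that $\mu_t\preceq_\varpi U_\varrho$ at a grid time $t$, and let $0<s\le\eta$. Put
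$$u=\frac{d\mu_{t+s}}{d\varpi},\qquad m(c)=\varpi(u>c),\qquad p(c)=\mu_{t+s}(u>c),\qquad\alpha=2\epsilon s.$$
By Lemma 2, $u(Y)>ce^\alpha$ forces $u>c$ a.e. on $B_s(X)$. Then $X$ lies outside the $s$-neighborhood of the support of $1_{u\le c}\,\varpi$. By Eq. (2),

$$p(ce^\alpha)\le U\big(\mathsf T_{\varrho-hs}(m(c))\big).\tag{14}$$

Take $\varrho=r(t)$, $\varrho_1=\varrho-hs/8\ge r/4$ and $\varrho_2=\varrho_1+4\alpha/\varrho_1$. Then $\varrho_2\le\varrho-hs/16\le r(t+s)$. By induction on the grid time, it suffices to prove that the function $J$ of $\mu_{t+s}$ satisfies $J\le\bar J_{\varrho_2}$.

Otherwise $J-\bar J_{\varrho_2}$ attains a positive maximum at some $c_0\in(0,\infty)$. Set
$$y_*=y_{\varrho_2}(c_0e^\alpha),\qquad p_*=U(\Phi(y_*)),\qquad m_*=\Phi(y_*-\varrho_1-2\alpha/\varrho_1).$$
On $[c_0e^{-\alpha},c_0e^\alpha]$ we have $-\bar J_{\varrho_2}'\le m_*$ and $-(\bar J_{\varrho_2}/c)'\ge p_*/c^2$. Also $-J'=m$ and $-(J/c)'=p/c^2$. Integrate the first relations over $[c_0e^{-\alpha},c_0]$ and the second over $[c_0,c_0e^\alpha]$. Maximality gives

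$$\int_0^\alpha\big(m(c_0e^{-\tau})-m_*\big)e^{-\tau}d\tau\le0<\int_0^\alpha\big(p(c_0e^{\alpha-\tau})-p_*\big)e^\tau d\tau.\tag{15}$$

Choose $c_1$ with $y_{\varrho_1}(c_1)=y_*$. For $c'\in[c_1,c_1e^{2\alpha}]$ we have $y_{\varrho_1}(c')\in[y_*-2\alpha/\varrho_1,y_*]$, so $\bar J_{\varrho_1}(c')\le p_*-c'm_*$. Eq. (14) then gives
$$p(ce^\alpha)\le\bar J_{\varrho_1}(c')+c'm(c)\le p_*+c'(m(c)-m_*).$$
Take $c=c_0e^{-\tau}$ and $c'=c_1e^{2\alpha-2\tau}$, multiply by $e^\tau$, and integrate over $[0,\alpha]$. This contradicts Eq. (15). ∎

### E.3. Descent to the level of the profile

**Lemma 7** Suppose that, at a grid time $t_0$, $\mu_{t_0}\preceq_\pi U_r$ and $\sqrt{2\mathcal E(\mu_{t_0})}\le h^2r/512$ with $r>0$. Then $\mathcal E(\mu_t)\le(1+\theta)\mathcal H(U)$ for $t\ge t_0+20r/(\theta h)+\eta$.

**Proof** Suppose instead that $\mathcal E>(1+\theta)\mathcal H(U)$ up to and including that time. By Eq. (7), $\|\nabla V_t-\nabla V\|_*\le W_2(\mu_t,\pi)\le hr/512$ for $t\ge t_0$.

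If $r\ge h\eta/2$, Lemmas 6 and 5(b) give $\mu_t\preceq_{\hat\mu_t}U_{2r}$. Lemmas 1 and 5(c) then give
$$\frac{d\mathcal E}{dt}\le-\frac h{2r}\big(\mathcal E-\mathcal H(U)\big)\le-\frac{\theta h}{4r}\,\mathcal E.$$
After time $8r/(\theta h)$, the loss has dropped by a factor of at least $4$, and Lemma 6 has halved the shift. So the hypotheses hold with $r/2$ at a grid time at most $t_0+10r/(\theta h)$. We repeat this argument. All phases together take time at most $20r/(\theta h)$.

If $\eta=0$, the loss has reached $0$ by then, a contradiction. If $\eta>0$, we reach a grid time $t$ at which the hypotheses hold with some $r'<h\eta/2$. Let $\varpi=\hat\mu_{t+\eta}$. Lemma 5(b) gives $\mu_t\preceq_\varpi U_{h\eta}$. For this $\varpi$, the proof of Eq. (14) applies with $\alpha=0$ and gives $p(c)\le U(m(c))$. Since $J=p-cm$, Eq. (12) gives $\mu_{t+\eta}\preceq_\varpi U$. Hence $\mathcal E(\mu_{t+\eta})\le\mathcal H(U)$ by Eq. (7), again a contradiction. ∎

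## Appendix F. Proofs of the main results

Fix $R$, and let $\nu$ attain $E:=\mathrm{OPT}(R)$. If $\eta=0$, let $\ell=R+d$. If $\eta>0$, let $\ell$ be the least multiple of $\eta$ that is at least $R+d+d/\eta$, so that $\ell\le R+2d(\eta+1/\eta)$. Put
$$\omega=\sup_x\|\nabla V_\nu(x)-\nabla V(x)\|_*,\qquad K(x)=\ell+\omega+\|\nabla V(x)\|_*.$$
This $K$ is admissible in Lemma 3.

### F.1. A profile built from the competitor

**Lemma 8** There are a profile $U$ with $\mathcal H(U)\le(1+22\theta)H(\nu|\pi)$ and a constant $C_1=C_1(\theta)$ with the following property. If $a\ge1$ and $\int e^{sC_1K\ell}d\pi\le e^{a^2s^2}$ for all $s\ge1$, then $\mu_{13\ell}\preceq_\pi U_{16a}$.

**Proof** Let $v=d\nu/d\pi$, $H_\nu=H(\nu|\pi)$ and $\phi(s)=s\log s-s+1$. Define
$$v_s(x)=\frac1{|B_s|}\int_{B_s(x)}\frac{\nu(B_s(y))}{\pi(B_s(y))}\,dy,\qquad v_+=v_{60\ell},\qquad v_-=v_{\ell/2}.$$
The integrand is the density ratio of $\nu$ and $\pi$ after both are convolved with the uniform law on $B_s$. Jensen's inequality and data processing give $\int\phi(v_\pm)\,d\pi\le H_\nu$. So the set $N=\{v_+>2\}\cup\{v_-<\frac12\}$ has $\pi(N)\le10H_\nu$.

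The oscillation of $V$ on $B_{200\ell}(x)$ is at most $C\ell K(x)$. For $\|y-x\|\le14\ell$, this gives
$$v_+(y)\ge e^{-C\ell K(x)}\frac{\nu(B_{16\ell}(x))}{|B_\ell|e^{-V(x)}},\qquad v_-(x)\le e^{C\ell K(x)}\frac{\nu(B_\ell(x))}{|B_\ell|e^{-V(x)}}.$$
Moreover $\mu_0(B_{2\ell}(x))\ge\nu(B_\ell(x))$ and $\mu_0(B_{15\ell}(x))\le\nu(B_{16\ell}(x))$. Write $\mu=\mu_{13\ell}$ and $u=d\mu/d\pi$. Lemma 3 now gives, with $A_0=CK\ell$ and for a.e. $x$,

$$u(x)\le e^{A_0(x)}v_+(y)\ \text{ if }\|y-x\|\le14\ell,\qquad u(x)\ge e^{-A_0(x)}\ \text{ if }x\notin N.\tag{16}$$

**The profile.** Let $b=\max(v,v_+)$ and let $M\ge2/\theta$ be large. Define
$$w=\begin{cases}1+\theta1_N,&b\le M,\\2+v+b/M,&b>M,\end{cases}\qquad U(m)=\min\Big\{1,\ \sup_{\pi(S)\le m}\int_Sw\,d\pi\Big\}.$$
Where $b\le M$, we have $w\log w\le2\theta1_N$. Where $b>M$,
$$w\log w-\phi(v)\le(w-v)\log w+w\le\tfrac{3b}M\log(3b)+3b\le\theta\phi(b),$$
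once $M=M(\theta)$ is large enough. Since $\phi(b)\le\phi(v)+\phi(v_+)$,
$$\mathcal H(U)\le\int w\log w\,d\pi\le(1+22\theta)H_\nu.$$
Also $w\ge1+\theta1_N$, so $U(m)\ge\min(1,m+\kappa)$ for $m\ge\frac12$, where $\kappa=\theta\pi(N)/2$.

**Domination.** Choose $C_1$ such that $A:=C_1K\ell\ge A_0+\log M$. Then $e^{-A}\le\theta/2$, and Eq. (16) gives $\mu(S)\ge\int_Se^{-A}d\pi-\kappa$.

For the upper bound, let $m=\int_Se^Ad\pi$. We may assume $0<m<1$. Couple $X\sim\mu$ and $Y\sim\nu$ with $\|X-Y\|\le14\ell$. Splitting according to whether $v_+(Y)>c$, Eq. (16) gives
$$\mu(S)\le\nu(b>c)+cm/M\qquad(c>0).$$
Choose $c_0$ and $S'$ with $\pi(S')=m$ and $\{b>c_0\}\subset S'\subset\{b\ge c_0\}$. Taking $c=\max(M,c_0)$ yields
$$\mu(S)\le\int_{S'}\big(v1_{b>M}+\max(1,b/M)\big)\,d\pi\le\int_{S'}w\,d\pi.$$
Thus $\mu(S)\le U(m)$, and Lemma 4 applies. ∎

### F.2. Proof of Thm. 4 and Thm. 7

Lemma 1 gives existence and the lower bounds. By Eq. (7), $\omega\le\sqrt{2E}/h$. By Eq. (8), Lemma 8 applies with
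$$a^2=C\big(\ell^2/h^2+(\ell/h)\sqrt E\big).$$
Lemma 5(a) and Eq. (5) give
$$H(\mu_{13\ell}|\pi)\le(1+45\theta)H(\nu|\pi)+Ca^2,\qquad\mathcal B(\mu_{13\ell})\le\mathcal B(\nu)+14\ell\omega+(14\ell)^2.$$
Adding these and using Young's inequality,
$$\mathcal E(\mu_{13\ell})\le(1+46\theta)E+C_2\ell^2/h^2,\qquad C_2=C_2(\theta).$$

If $C_2\ell^2/h^2\le\theta E$, the loss is at most $(1+47\theta)E$ from time $13\ell$ on.

Otherwise both $a$ and $\sqrt{\mathcal E(\mu_{13\ell})}$ are at most $C\ell/h$. Lemma 7 then applies at $t_0=13\ell$ with $r=C\ell/h^3$. It gives
$$\mathcal E(\mu_t)\le(1+\theta)\mathcal H(U)\le(1+45\theta)E\qquad\text{for }t\ge C\ell/h^4.$$
Replace $\theta$ by $\theta/47$ and restore the units. The next two subsections apply to every $\eta\ge0$, so they also prove the last sentence of Thm. 7. ∎

### F.3. Proof of Thm. 5

Here $O(1)$ denotes quantities that depend on neither $\mu_0$ nor $R$. In our units $\beta$ stands for $\beta/L$, which is at most $1$. Since $\|\cdot\|\le\|\cdot\|_2$, the Gaussian $\gamma=\mathcal N(0,\beta^{-1}I_d)$ satisfies Eq. (2) with constant $h_0=\sqrt\beta$.

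We have $|\log(d\pi/d\gamma)|\le O(1)(1+\|x\|)$. Lemma 4, with $U(m)=\min(m,1)$, gives a shift $g=O(1)$ such that $\pi(S)\le\mathsf T_g(\gamma(S))$ and $\gamma(S)\le\mathsf T_g(\pi(S))$ for all $S$.

Next, $\omega\le2G$, and $K$ is 1-Lipschitz. By the Cauchy–Schwarz inequality and Gaussian concentration,
$$\int e^{sC_1K\ell}d\pi\le\Big\|\frac{d\pi}{d\gamma}\Big\|_{L^2(\gamma)}\exp\Big(sC_1\ell(\ell+O(1))+s^2C_1^2\ell^2/h_0^2\Big).$$
So Lemma 8 applies with $a=C\ell/h_0+O(1)$, and $\mu_{13\ell}\preceq_\gamma U_{16a+g}$.

Apply Lemma 6 with $\varpi=\gamma$ as long as the shift $r$ is at least $\max(512G/h_0,\ h_0\eta/2)$. Each application halves $r$ by a grid time at most $10r/h_0$ later. We reach a grid time $t_0\le C\ell/\beta+O(1)$ at which $\mu_{t_0}\preceq_\pi U_{O(1)}$.

By convexity, $\mathcal B(\mu)\le2GW_2(\mu,\pi)$. With Lemma 5(a) and Eq. (7), this gives
$$\mathcal E(\mu_{t_0})\le\mathcal H(U)+O(1)\big(1+\sqrt{\mathcal H(U)}\big).$$
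Either the right side is at most $(1+\theta)\mathcal H(U)$, or it is $O(1)$. In the second case Lemma 7 reaches the level $(1+\theta)\mathcal H(U)$ in further time $O(1)$. Replacing $\theta$ by $\theta/45$ completes the proof. ∎

### F.4. Proof of Cor. 6

Constants may now depend on the objective, the norm and $\eta$. The measure $\pi$ has Gaussian upper tails, and $V\le C(1+\|x\|^2)$.

For the upper bound, let $s\ge1$, let $k$ be uniform on $B_1$, and set
$$\nu=\mu_0(\|x\|\le s)\,\pi(\cdot\,|B_s)+(1_{\|x\|>s}\,\mu_0)*k.$$
Then $W_\infty(\nu,\mu_0)\le2s$. Convexity of relative entropy gives $H(\nu|\pi)\le-\log\pi(B_s)+C\mathcal T(s)$. Eqs. (5) and (7) give $\mathcal E(\nu)\le CH(\nu|\pi)$. Apply Sec. F.2 with $s=ct$ and $R=2s$.

For the lower bound, let $\psi=c\|x\|^21_{\|x\|>t}$ with $c$ small. The variational formula for entropy and the speed limit give, for large $t$,
$$\mathcal E(\mu_t)\ge\int\psi\,d\mu_t-\log\int e^\psi d\pi\ge\tfrac c4\mathcal T(2t)-e^{-ct^2}.$$
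This proves the two-sided estimate, item 1, and the upper bounds in items 2 and 3.

If $\mu_0$ is supported in $B_a$, then $\mathcal E(\mu_t)\ge-\log\pi(B_{a+t})\ge\pi(B_{a+t}^c)\ge e^{-O(t^2)}$. This proves item 2.

For item 3, let $S_s=\{\|x\|_2>s\}$. Then $\log\mu_0(S_s)\sim-s^2/(2\sigma^2)$ and $\log\pi(S_s)\sim-\beta s^2/2$, with different coefficients. If $\|\cdot\|_2\le a\|\cdot\|$, the speed limit gives
$$\mu_0(S_{(M+a)t})\le\mu_t(S_{Mt})\le\mu_0(S_{(M-a)t}).$$
For a large fixed $M$, this implies $|\mu_t(S_{Mt})-\pi(S_{Mt})|\ge e^{-O(t^2)}$. Pinsker's inequality completes the proof. ∎
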